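\documentclass[11pt]{amsart}
\usepackage[a4paper,left=3cm,right=3cm,bottom=2.5cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{conjecture}{Conjecture}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{The diagram $(\lambda_1,\mu_1)$ and the number of holes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how many holes a plane domain $\Omega$ needs in order to have both a large first Dirichlet eigenvalue $x=|\Omega|\lambda_1(\Omega)$ and a large first non-trivial Neumann eigenvalue $y=|\Omega|\mu_1(\Omega)$. We prove that, with at most $k$ holes, the best possible $y$ is comparable to $1/\log(2+x/(k+1))$, uniformly in $x$ and $k$. Then we show that the constant in this law jumps at $k\approx\sqrt x/\log x$. As $x\to\infty$ with $k=o(x)$, it is exactly $4\pi$ below this threshold and at least $16\pi$ above it. We conjecture that $16\pi$ is also sharp.
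\end{abstract}

\maketitle

\section{Introduction}

Suppose that a plane domain of unit area has first Dirichlet eigenvalue $\lambda_1\ge x$, where $x$ is large. How many holes must it have if its first non-trivial Neumann eigenvalue satisfies $\mu_1\ge1$? How many can be saved by asking only for $\mu_1\ge 100/\log x$, or $26/\log x$, or $20/\log x$? These are questions about the \emph{Blaschke--Santal\'o diagrams}
$$\mathcal E_k=\{(x(\Omega),y(\Omega)),\ \Omega\in\mathcal O_k\},\qquad x(\Omega)=|\Omega|\lambda_1(\Omega),\quad y(\Omega)=|\Omega|\mu_1(\Omega),$$
where $\mathcal O_k$ is the class of bounded connected Lipschitz open subsets of $\R^2$ with at most $k$ holes, a hole being a bounded component of $\R^2\setminus\overline\Omega$. More precisely, they concern the height of the diagram,
$$\Phi_k(x)=\sup\{y(\Omega),\ \Omega\in\mathcal O_k,\ x(\Omega)\ge x\}.$$

The diagram with no topological constraint was introduced by I.~Ftouhi and A.~Henrot \cite{FH}. They proved that its closure is the whole strip $[\pi j_{0,1}^2,+\infty)\times[0,\pi {j'}_{1,1}^2]$ left by the Faber--Krahn and Weinberger inequalities. To move to the right in this strip they use the perforations of Cioranescu and Murat \cite{CM}, whose number tends to infinity, and this is what suggests counting the holes. The number of holes is known to govern the lower bounds for $\lambda_1$ in terms of the inradius, see \cite{Cr}, \cite{BB} and the references there. The influence of the geometry on the number of Neumann eigenvalues below $\lambda_1$ is studied in \cite{CMS}, \cite{Ha}. We do not know of a published upper bound for $\Phi_k(x)$ that tends to zero.

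Let us fix the notation. We use the variational characterizations in the form
\begin{equation}\label{poinc}
\lambda_1(\Omega)\int_\Omega u^2\le\int_\Omega|\nabla u|^2\ \ (u\in H^1_0(\Omega)),\qquad
\mu_1(\Omega)\int_\Omega (u-\bar u)^2\le\int_\Omega|\nabla u|^2\ \ (u\in H^1(\Omega)),
\end{equation}
where $\bar u$ is the mean value and both constants are optimal. We identify $\R^2$ with $\mathbb C$, write $(r,\theta)$ for polar coordinates and $\|\cdot\|$ for $L^2$ norms, and call $\|\nabla u\|^2$ the energy of $u$. The letters $c,C$ denote positive constants, which are absolute unless otherwise stated.

\medskip
In Section \ref{secgen} we prove that, for all $k\ge0$ and $x\ge\pi j_{0,1}^2$,
$$\frac{c}{\log\big(2+\frac{x}{k+1}\big)}\le\Phi_k(x)\le\frac{C}{\log\big(2+\frac{x}{k+1}\big)}.$$
In Section \ref{secthr} we look for the constant, and find that there is more than one. As $x\to\infty$,
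$$\Phi_k(x)\log\frac{x}{k+1}\quad
\begin{cases}
\text{tends to }4\pi&\text{if } k\ll\sqrt x/\log x,\\[2pt]
\text{is at least }16\pi-o(1)&\text{if }\sqrt x/\log x\ll k\ll x.
\end{cases}$$
The reason is as follows. Below the threshold there are too few holes to form long loops of significant conductance, so almost all the area hangs on the outer boundary of a small core. Above it, one can connect distant cores and imitate a sphere. The factor $4$ is the one between Weinstock's bound $2\pi$ for the Steklov problem on simply connected domains \cite{We} and Hersch's bound $8\pi$ on the sphere \cite{He}. The latter is also the sharp Steklov bound for plane domains with arbitrarily many holes \cite{Ko}, \cite{GKL}.

For large $x$, the answers to the opening questions are then (see Theorem \ref{thmorder} and Corollary \ref{cor}):
\begin{itemize}
\item $\mu_1\ge1$ requires at least $cx$ holes;
\item $\mu_1\ge100/\log x$ and $\mu_1\ge26/\log x$ both require a number of holes of exact order $\sqrt x/\log x$;
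\item $\mu_1\ge20/\log x$ requires $x^{1-\pi/5+o(1)}$ holes.
\end{itemize}

\section{The diagram for an arbitrary number of holes}\label{secgen}

\subsection{Triangulated domains}
For the upper bounds it is convenient to replace a domain by a graph.

\begin{definition}
A polygonal domain $\Omega\in\mathcal O_k$ is $h$-triangulated if $|\Omega|=1$, $\lambda_1(\Omega)\ge h^{-2}$, and $\Omega$ has a triangulation by triangles of diameter at most $h$ with all their vertices on $\partial\Omega$.
\end{definition}

A side shared by two triangles is called a \emph{crosscut}. The dual graph $\mathcal G$ has the triangles as vertices and the crosscuts as edges. It is planar, has degree at most three, and is a deformation retract of $\Omega$. Hence it has at most $k$ independent cycles. We identify a subgraph with the union of its triangles.

\begin{lemma}\label{lemtri}
Let $\Omega\in\mathcal O_k$, $x(\Omega)\ge x$ and $h=5/\sqrt x$. There are $h$-triangulated domains $\Omega_n\in\mathcal O_k$ with $\mu_1(\Omega_n)\to y(\Omega)$.
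\end{lemma}

\begin{proof}
Approximate $\Omega$ by smooth, uniformly Lipschitz domains with the same topology. Approximate these by inscribed polygons with sides of length between $\eps/2$ and $\eps$, and normalize the area. Both eigenvalues converge, see \cite[Section 2.1]{FH}.

For small $\eps$, the closed disc having a side $S$ of the polygon as a diameter contains no other vertex. Thus a Delaunay triangulation of the vertices contains all the sides, and restricts to a triangulation of the polygon. As in \cite{Sh}, the circumcentre $o$ of each of its triangles $T$ lies in the closed polygon. Otherwise a segment from an interior point of $T$ to $o$ crosses a side $S$. The part of the circumscribed disc separated from $o$ by the line of $S$ then lies in the disc of diameter $S$ and contains a vertex of $T$, which is impossible.

If $R>\eps$ is the circumradius, the disc $B(o,R-\eps)$ does not meet the boundary, so it lies in the polygon. In all cases $R\le j_{0,1}\lambda_1^{-1/2}+\eps$, and we conclude because $2j_{0,1}<5$.
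\end{proof}

\begin{lemma}\label{lemjun}
Let $\Omega\in\mathcal O_k$ be $h$-triangulated and let $0<\eta<1$. There is a non-empty set of at most $4(k+1/\eta)$ triangles, called junctions, with the following property. Each component of the rest of $\mathcal G$, called a piece, is a tree of area at most $\eta$, joined to the junctions by one edge, or by two edges leading to distinct junctions.
\end{lemma}

\begin{proof}
Fix a rooted spanning tree. Mark the root and the ends of the at most $k$ other edges. Next, among the vertices whose remaining descendants (the vertex included) have total area greater than $\eta$, mark one farthest from the root and discard it with its descendants. Repeat this as long as possible, that is, at most $1/\eta$ times. Every connected set of unmarked triangles now has area at most $\eta$. Finally, mark the vertices of degree three in the smallest subtree containing the marked vertices. This at most doubles their number, and no unmarked component can then have three marked neighbours.
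\end{proof}

\subsection{The height of the diagram $\mathcal E_k$}\label{subheight}
All our examples are built from hubs and slit regions.

Let $0<h\le2\rho$. The \emph{hub} centred at $v$ is the disc $B(v,\rho)$ minus the closed discs $\overline B(z,h/4)$, where $z\in v+h\mathbb Z^2$ and $|z-v|\le\rho-h$. It has at most $\pi\rho^2/h^2$ holes. A function $u$ extends into each hole with energy controlled by its energy in the annulus of radii $h/4$ and $h/2$ around the hole. The Poincar\'e and trace inequalities in a disc therefore give a constant $u_v$ such that
\begin{equation}\label{hub}
\rho^{-2}\int_{\rm hub}|u-u_v|^2+\int_0^{2\pi}|u(v+\rho e^{i\theta})-u_v|^2d\theta\le C\int_{\rm hub}|\nabla u|^2 .
\end{equation}

Consider next a region filled by disjoint curves, called \emph{leaves}, which are indexed by $\tau\in[0,1]$ and start on the outer circle of a hub. To \emph{slit it up to the scale $b$} means the following. For each $\tau_0=a2^{-j}\in(0,1)$ with $a$ odd and $2^jh\le b$, we remove from the leaves with $|\tau-\tau_0|\le\delta$ the points at distance at least $\max(\rho+h,2^jh)$ from the centre of the hub. If the leaves join two hubs, we remove the points at least that far from both centres. The width $\delta>0$ is chosen last and is as small as we wish.

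In each example, every point of the domain will be within distance $Ah$ of a connected subset of the complement of diameter at least $h/2$, for a fixed $A$. The Poincar\'e inequality in a disc, for functions vanishing on such a set, then gives
\begin{equation}\label{dir}
\lambda_1\ge c(A)h^{-2}.
\end{equation}

\begin{lemma}\label{lemdisc}
For all $k\ge0$ and $x\ge\pi j_{0,1}^2$,
$$\Phi_k(x)\ge4\pi\Big(\sqrt{\log\big(2+\tfrac{x}{k+1}\big)}+C\Big)^{-2}.$$
\end{lemma}

\begin{proof}
Let $h=c_0/\sqrt x$, $\rho=\min(\frac14,\frac h2\sqrt{k+1})$ and $L=\log(1/\rho)$. In the unit disc, place a hub at the origin. Fill the annulus $\rho\le r<1$ by the rays $\theta=2\pi\tau$, and slit it up to the scale $1/2$. The slits reach the unit circle, so the resulting domain $\Omega$ has at most $\frac\pi4(k+1)<k+1$ holes. Neighbouring slits are at distance at most $Ch$. By \eqref{dir}, $x(\Omega)\ge x$ if $c_0$ is small.

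Each point of $\Omega$ outside the hub is joined to the hub by its ray, and
$$|u(re^{i\theta})-u(\rho e^{i\theta})|^2\le L\int_{\rm ray}|\nabla u|^2\,r\,dr .$$
Integrating and using \eqref{hub}, we get $\|u-u_0\|\le(\sqrt{L/2}+C)\|\nabla u\|$. It remains to note that $2L\le\log(2+\frac x{k+1})+C$, and that $|\Omega|\ge\pi-\pi\rho^2-o(1)$ as $\delta\to0$. The factor $1-\rho^2=1-e^{-2L}\ge15/16$ is absorbed by increasing $C$.
\end{proof}

For the upper bound we construct a conformal metric with small area and large distances. The duality between paths and weights in Step 2 below is the method of Biswal, Lee and Rao \cite{BLR} for planar graphs. We gain a logarithm by applying it to many nested coverings of the junctions. For a weight $w$, let $d_w(z,z')$ be the infimum of $\int_\gamma w\,ds$ over the polygonal curves $\gamma\subset\Omega$ from $z$ to $z'$.

\begin{lemma}\label{lemweight}
Let $\Omega\in\mathcal O_k$ be $h$-triangulated, with $(k+1)h^2$ smaller than an absolute constant. There are a step function $w\ge1$ and an integer $m\ge c\log\frac1{(k+1)h^2}$ such that
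$$\int_\Omega w^2\le Cm,\qquad\int_\Omega\int_\Omega d_w(z,z')\,dz\,dz'\ge\frac m{12}.$$
\end{lemma}

\begin{proof}
\textbf{Step 1: nested coverings.}
Apply Lemma \ref{lemjun} with $\eta=1/200$, and let $n\le C(k+1)$ be the number of junctions. We may assume $nh^2\le10^{-6}$. Consider the half-open dyadic squares $Q$ of side $\ell_Q\in\{h,2h,4h,\dots\}$. Let $E$ be the union of those of side $h$ which contain the centroid of a junction, so that $|E|\le nh^2$.

For $j\ge0$, let $\mathcal Q_j$ be the family of maximal squares with $|E\cap Q|\ge8^{-j}|Q|$. Its members are disjoint and cover $E$. They satisfy $\ell_Q\le1/100$ as long as
$$j\le m:=\big\lfloor\log_8\big(10^{-4}/(nh^2)\big)\big\rfloor .$$
By maximality, $|E\cap Q|<4\cdot8^{-j}|Q|$ for $Q\in\mathcal Q_j$. So for $j\ge1$ the squares of $\mathcal Q_{j-1}$ cover at most half of $Q$. Let $F_Q$ be the part of $Q$ that they do not cover. The sets $F_Q$, for all $j\ge1$ together, are pairwise disjoint.

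\textbf{Step 2: weights on one covering.}
Fix $1\le j\le m$. We say that a path in $\mathcal G$ \emph{uses} $Q\in\mathcal Q_j$ if it contains a junction with centroid in $Q$. Two triangles are \emph{far} if their distance is at least $1/100$. Choose triangles $T,T'$ independently, with probabilities equal to their areas. A \emph{routing} is a rule, possibly random, which joins $T$ to $T'$ by a simple path. Let $p_Q$ be the probability that $T,T'$ are far and that the path uses $Q$. We claim that for every routing
\begin{equation}\label{congestion}
\sum_{Q\in\mathcal Q_j}p_Q^2\ge\frac1{36}.
\end{equation}

Choose five independent triangles and route the ten pairs independently. This gives a continuous map of the complete graph $K_5$ into the plane. By the van Kampen--Flores theorem, one of the fifteen pairs of non-adjacent edges has intersecting images. Hence two independent random paths share a vertex with probability at least $1/15$.

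The probability that two of their four ends lie in the same piece is at most $6/200$. The probability that the ends of one of the two paths are not far is at most $2\pi(1/100+2h)^2\le2/1000$. Outside these events, two paths which meet must share a junction. Indeed, if they meet in a piece, one of them has no end there, so it contains both junctions adjacent to the piece. The other path leaves the piece, so it contains one of these junctions. As $\frac1{15}-\frac6{200}-\frac2{1000}>\frac1{36}$, this proves \eqref{congestion}.

The vectors $p=(p_Q)$ given by all routings form a compact convex set. Let $p^*$ be its point of least norm, and let $a=p^*/|p^*|$. Then $a_Q\ge0$, $\sum a_Q^2=1$, and $a\cdot p\ge|p^*|\ge1/6$ for every routing. Let $d_j(T,T')$ be the minimum, over the simple paths from $T$ to $T'$, of the sum of $a_Q$ over the squares used. Routing along minimizing paths, we obtain
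\begin{equation}\label{dj}
\sum_{T,T'\ \rm far}|T|\,|T'|\,d_j(T,T')\ge\frac16 .
\end{equation}

\textbf{Step 3: adding the weights.}
With $5Q$ the concentric square of side $5\ell_Q$, put
$$w=1+\sum_{j=1}^m\sum_{Q\in\mathcal Q_j}\frac{a_Q}{\ell_Q}\chi_{5Q}.$$
Let $\gamma\subset\Omega$ be a curve joining two far triangles $T,T'$. The triangles met by $\gamma$ contain a simple path from $T$ to $T'$. If this path uses $Q$, then $\gamma$ comes within distance $h\le\ell_Q$ of $Q$. Since $\gamma$ has diameter at least $\ell_Q$, it has length at least $\ell_Q/2$ in $5Q$. Thus $\int_\gamma w\ge\frac12\sum_jd_j(T,T')$, and \eqref{dj} gives the bound on distances.

Finally, let $g\ge0$ belong to $L^2(\R^2)$, and let $Mg$ be its maximal function. By the Cauchy--Schwarz and Hardy--Littlewood inequalities,
$$\int(w-1)g\le C\sum_{j,Q}a_Q\ell_Q\inf_QMg\le C\sqrt m\Big(\sum_{j,Q}\int_{F_Q}(Mg)^2\Big)^{1/2}\le C\sqrt m\,\|g\|.$$
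Hence $\int_\Omega w^2\le Cm$.
\end{proof}

We can now determine the order of the height.

\begin{theorem}\label{thmorder}
For all $k\ge0$ and $x\ge\pi j_{0,1}^2$,
$$\frac{c}{\log\big(2+\frac{x}{k+1}\big)}\le\Phi_k(x)\le\frac{C}{\log\big(2+\frac{x}{k+1}\big)}.$$
\end{theorem}

\begin{proof}
The lower bound follows from Lemma \ref{lemdisc}. If $x/(k+1)$ is below a large absolute constant, the upper bound follows from Weinberger's inequality. Otherwise, by Lemma \ref{lemtri}, it suffices to prove that $\mu_1(\Omega)\le C/m$ in the situation of Lemma \ref{lemweight}.

We use a theorem of Rabinovich \cite{Ra}, see also \cite[Section 4]{BLR}. Let $d$ be the path distance of a finite connected planar graph with positive edge lengths, and let $\nu$ be a probability measure on its vertices. Then there is a real $1$-Lipschitz function $u$ with
$$\iint|u(z)-u(z')|\,d\nu\,d\nu\ge c\iint d(z,z')\,d\nu\,d\nu .$$
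(A general $\nu$ is reduced to the uniform measure by attaching many short pendant edges.)

Divide $\Omega$ into finitely many sets of very small $d_w$-diameter. Choose a point in each set, and give it the area of the set as its mass. Join every two chosen points by a polygonal curve in $\Omega$ of $w$-length at most twice their distance. These curves form a planar graph, whose path distance between chosen points lies between $d_w$ and $2d_w$. The function given by Rabinovich's theorem is $2$-Lipschitz for $d_w$ on the chosen points, and we extend it from these points to $\Omega$ with the same constant. Then $|\nabla u|\le2w$ almost everywhere, and $\int_\Omega\int_\Omega|u(z)-u(z')|\ge cm$. So $u$ has energy at most $Cm$ and variance at least $cm^2$, and \eqref{poinc} concludes the proof.
\end{proof}

\begin{remark}
In the upper bound, $\lambda_1$ was only used to bound the inradius $r_\Omega$. The same proof gives, for every $\Omega\in\mathcal O_k$,
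$$|\Omega|\mu_1(\Omega)\,\log\Big(2+\frac{|\Omega|}{(k+1)r_\Omega^2}\Big)\le C .$$
\end{remark}

\section{The diagram for few and for many holes}\label{secthr}

\subsection{The threshold}
Here is our main result. It holds along any sequence of pairs $(x,k)$.

\begin{theorem}\label{thmmain}
Let $x\to\infty$ and $k=o(x)$.
\begin{enumerate}
\item[(i)] If $\dfrac{k\log x}{\sqrt x}\to0$, then $\Phi_k(x)\log\dfrac x{k+1}\to4\pi$.
\item[(ii)] If $\dfrac{k\log x}{\sqrt x}\to\infty$, then $\liminf\Phi_k(x)\log\dfrac x{k+1}\ge16\pi$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
Let $N_a(x)$ be the least number of holes of a domain with $x(\Omega)\ge x$ and $y(\Omega)\ge a/\log x$. If $4\pi<a<8\pi$, then $N_a(x)=x^{1-4\pi/a+o(1)}$. If $8\pi<a<32\pi$, there are $c_a,C_a>0$ such that, for large $x$,
$$c_a\frac{\sqrt x}{\log x}\le N_a(x)\le C_a\frac{\sqrt x}{\log x}.$$
\end{corollary}

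\begin{proof}
For $k=\lfloor x^\alpha\rfloor$ with $0<\alpha<1/2$, part (i) gives $\Phi_k(x)\log x\to4\pi/(1-\alpha)$. This proves the first claim. If $N_a\log x/\sqrt x\to0$ along a sequence, then (i) with $k=\max(N_a,\lfloor\sqrt x/\log^2x\rfloor)$ gives $a\le8\pi$. If this ratio tends to infinity along a sequence, then (ii) with $k=\min(N_a-1,\lfloor\sqrt x\rfloor)$ gives $a\ge32\pi$.
\end{proof}

\subsection{Few holes: the constant $4\pi$}
The lower bound in (i) is Lemma \ref{lemdisc}. For the upper bound we construct a map onto the unit disc which is constant on the holes and has energy at most about $4\pi^2/\mu_1$. We first show that such a map has energy at least about $\pi\log(x/(k+1))$. This relies on two known results, in which $\mathbb D$ is the unit disc.

\begin{itemize}
\item (Alessandrini--Nesi \cite{AN}.) Let $\sigma$ be a bounded, measurable, uniformly positive definite symmetric matrix field on $\mathbb D$. Suppose that both components of $U\in H^1(\mathbb D;\R^2)$ solve $\operatorname{div}(\sigma\nabla u)=0$, and that $U$ is the identity on $\partial\mathbb D$. Then $U$ is a homeomorphism of $\overline{\mathbb D}$.
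\item (Astala--Iwaniec--Prause--Saksman \cite[Section 1]{AIPS}.) Let $U\in H^1$ be a homeomorphism of $\overline{\mathbb D}$ equal to the identity on $\partial\mathbb D$, and let $J=\det DU\ge0$. Then $\int_{\mathbb D}(1+\log|DU|_{\rm op}^2)J\le\int_{\mathbb D}|DU|_{\rm op}^2$, where $|\cdot|_{\rm op}$ is the operator norm. In particular
\begin{equation}\label{llogl}
\int_{\mathbb D}J\log J\le\int_{\mathbb D}|\nabla U|^2 .
\end{equation}
\end{itemize}
The idea of using sharp quasiconformal estimates to bound a conductance comes from the work of Nesi \cite{Ne} and Astala--Nesi \cite{AsN} on composites. We denote by $\Pi$ the nearest point projection onto $\overline{\mathbb D}$.

\begin{proposition}\label{propenergy}
Let $O$ be a bounded Lipschitz open set with $\lambda_1(O)\ge\Lambda$, and let $W\in H^1(\mathbb D;\R^2)$ be the identity on $\partial\mathbb D$. Assume that $W$ is constant on each of at most $k$ connected open sets $H_i\subset\mathbb D$, and that $|W|=1$ a.e.\ in $\mathbb D\setminus(O\cup\bigcup H_i)$. Let $0<\eta<1/2$ and $\mathcal D=(1-\eta)^{-2}\|\nabla W\|^2$. Then
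$$\mathcal D+C\ge\pi(1-\eta^2)\log\frac{\eta^2\Lambda}{3(k+1)\mathcal D}.$$
\end{proposition}

\begin{proof}
Let $W_1=\Pi(W/(1-\eta))$, $Z=\{|W|\ge1-\eta\}$ and $H=\bigcup H_i$. On $Z$ we have $|W_1|=1$, so there is a measurable unit vector field $e$ with $\partial_eW_1=0$ a.e.\ in $Z$. For $M>0$, let $U_M$ minimize
$$\int_{\mathbb D}|\nabla U|^2+M\int_Z|\partial_eU|^2+M\int_H|\nabla U|^2$$
among the maps equal to the identity on $\partial\mathbb D$. Comparison with $W_1$ shows that the minimum is at most $\mathcal D$. By the theorem of Alessandrini and Nesi, $U_M$ is a homeomorphism. Its Jacobian $J_M\ge0$ satisfies
$$\int_{\mathbb D}J_M=\pi,\qquad\int_ZJ_M\le\int_Z|\partial_eU_M||\nabla U_M|\le\frac{\mathcal D}{\sqrt M}.$$

Along a sequence $M\to\infty$, the maps $U_M$ converge weakly in $H^1$ and a.e.\ to a map $U$ which is constant on each $H_i$. Let $P$ be the set of these at most $k$ values. The function
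$$\zeta=\min\big(\dist(U,P),(1-|W|)^+\big),$$
extended by zero outside $\mathbb D$, belongs to $H^1(\R^2)$ and vanishes a.e.\ outside $O$. Hence $\zeta\in H^1_0(O)$ and $\int\zeta^2\le2\mathcal D/\Lambda$.

Put $\delta=\eta/\sqrt{k+1}$ and $E_M=\{\dist(U_M,P)>\delta\}\setminus Z$. Then $\limsup|E_M|\le|\{\zeta\ge\delta\}|$. So for large $M$
$$|E_M|\le b:=\frac{3(k+1)\mathcal D}{\eta^2\Lambda}.$$
On the other hand $U_M$ is injective, so the integral of $J_M$ over $\{\dist(U_M,P)\le\delta\}$ is at most $\pi k\delta^2<\pi\eta^2$. Therefore, for large $M$,
$$A:=\int_{E_M}J_M\ge\pi(1-\eta^2)>1 .$$
We now use \eqref{llogl}, with Jensen's inequality on $E_M$ and $J\log J\ge-1$ elsewhere. This gives $\mathcal D\ge A\log(A/b)-\pi$. The claim follows if $b\le1$, and it is trivial if $b>1$.
\end{proof}

The next lemma is the only place where we need the holes to be few.

\begin{lemma}\label{lemcore}
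Fix $0<\eta<1/4$ and $\ell>0$. Consider a sequence of $h$-triangulated domains $\Omega\in\mathcal O_k$ with $(k+1)h/\mu_1(\Omega)\to0$. Then eventually there are a Lipschitz subdomain $\Omega_0$, made of triangles, and a function $\phi\in H^1(\Omega)$ with $0\le\phi\le1$, such that:
\begin{enumerate}
\item[(a)] $\Omega_0$ consists of a connected subgraph, the core, whose closure lies in a disc $B(p,\ell)$, and of disjoint trees, the branches. Each branch has area at most $\eta$ and is attached to the rest of $\Omega_0$ by a single crosscut, which it shares with the core.
\item[(b)] $\phi$ vanishes in a neighbourhood in $\Omega$ of $\Omega\setminus\Omega_0$. Moreover $|\{\phi\ne1\}|\to0$ and $\|\nabla\phi\|^2=o(\mu_1(\Omega))$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take the $n\le4(k+1/\eta)$ junctions of Lemma \ref{lemjun}. A \emph{link} is a simple path between two junctions with no junction in between. There are at most $3n/2$ links. Let $d_e$ be the diameter of the union of the closed triangles of the link $e$.

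The lines of a randomly translated square grid of mesh $\ell$ meet $e$ with probability at most $2d_e/\ell$. Hence, for some position of the grid, the links which it meets satisfy
\begin{equation}\label{cutlinks}
\sum_{e\ \rm cut}\frac h{d_e}\le\frac{3nh}\ell=o(\mu_1(\Omega)).
\end{equation}
We call these links \emph{cut}. Since $\mu_1(\Omega)$ is bounded, $d_e/h\to\infty$ uniformly over the cut links. The junctions and the uncut links form a subgraph, whose components we call \emph{clusters}. Each cluster is a single triangle or lies in one square of the grid.

Orient a cut link $e$, and let $P_e$ be the piece that it crosses. Among the crosscuts along $e$, choose a maximal family whose members are at distance greater than $2h$ from one another and from the two end junctions. Number them $S_1,\dots,S_q$ in order. By maximality and connectedness, $q\ge cd_e/h$. Each $S_i$ separates $P_e$ into two parts. Consider the function equal to $0$ before $S_i$ and to $\min(1,\dist(\cdot,S_i)/h)$ after it, and let $\tau_e$ be the average of these $q$ functions. It equals $0$ at the first end of $P_e$ and $1$ at the second. The $q$ gradients have disjoint supports, so
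$$\int_{P_e}|\nabla\tau_e|^2\le\frac{Ch}{d_e},\qquad\frac{i-1}q\le\tau_e\le\frac iq\quad\text{between $S_i$ and $S_{i+1}$}.$$

We define a partition of unity $(\phi_\alpha)$ on $\Omega$, indexed by the clusters and the cut links. The function of a cluster equals $1$ on the cluster and on the adjacent pieces which carry no cut link. On $P_e$, we give $(1-3\tau_e)^+$ to the cluster of the first end, $(3\tau_e-2)^+$ to the cluster of the second end, and the remainder to $e$. At most two functions are non-zero at any point, so $\sum\phi_\alpha^2\ge1/2$. By \eqref{poinc} and \eqref{cutlinks}, the sum of their variances tends to zero. Since their means add up to $1$,
$$\max_\alpha\bar\phi_\alpha\ge\sum_\alpha\bar\phi_\alpha^{\,2}\ge\frac12-o(1).$$
The function of a link has mean at most $\eta$, so the maximum is attained by a cluster $\alpha$. We take this cluster as the core and put $\phi=\min(3\phi_\alpha,1)$. Chebyshev's inequality gives $|\{\phi\ne1\}|\to0$.

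The branches are the following trees: the pieces attached by a single edge to a junction of the core; the trees hanging from the links of the core; and, for each end of a cut link which belongs to the core, the part of $P_e$ between that end and the $\lfloor2q/5\rfloor$-th crosscut $S_i$ counted from it. We call these last crosscuts \emph{terminal}. Properties (a) and (b) follow from the construction.

It remains to check that $\Omega_0$ is not pinched at a vertex of the polygon. The triangles around such a vertex form a path in $\mathcal G$. If this path left $\Omega_0$ and came back, it would cross two terminal crosscuts sharing that vertex. They cannot belong to the same link, because they would be more than $2h$ apart. So the path would contain an end junction of the first link. This is also impossible, since that junction is more than $2h$ away from the first crosscut.
\end{proof}

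The use of conjugate functions below, with a boundary parametrized by mass, follows the approach of Hersch, Payne and Schiffer \cite{HPS} to Weinstock's inequality.

\begin{proof}[Proof of Theorem \ref{thmmain} (i)]
By Lemmas \ref{lemtri} and \ref{lemdisc}, we have to prove that $\limsup\mu\log\frac x{k+1}\le4\pi$, where $\mu=\mu_1(\Omega)$ and $\Omega\in\mathcal O_k$ is $h$-triangulated with $h=5/\sqrt x$. We may assume $\mu\ge1/\log x$, and then $(k+1)h/\mu\to0$.

Fix a small $\eta$ and apply Lemma \ref{lemcore} with $\ell=\frac\eta4e^{-1/\eta}$. Take $p$ as the origin. Choose $t\in(\eta/2,\eta)$ so that the boundary of $B=B(0,t)$ avoids the vertices and is tangent to no side. Note that $\log(t/2\ell)\ge1/\eta$.

\medskip
\textbf{Step 1: the geometry in $B$.}
Let $\omega$ be the component of $\Omega_0\cap B$ containing the core. It is a Lipschitz domain, obtained by attaching to the core, along one crosscut each, Jordan subdomains $\omega_i$ of the branches. Thus $\omega$ has the homotopy type of the core. It has at most $k$ holes, and they lie in the convex hull of the core, which is inside $B(0,\ell)$.

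Let $\gamma_1,\dots,\gamma_N$ be the arcs of $\partial\omega\cap\partial B$, in counterclockwise order. They appear in the same order on the outer boundary of $\omega$. The components of $B\setminus\overline\omega$ are the holes of $\omega$ and the \emph{gaps} $G_1,\dots,G_N=G_0$, where $\gamma_j$ lies between $G_{j-1}$ and $G_j$.

The branches are simply connected. So each $\gamma_j$ cuts off from $\omega$ a part $\Omega_j$ of a branch, and these parts are disjoint and fill $\Omega_0\setminus\overline\omega$. Put
$$m_j=|\Omega_j\cap\{\phi=1\}|,\qquad m=\sum_jm_j\ge1-\pi\eta^2-o(1).$$

\medskip
\textbf{Step 2: a stream function.}
Let $u\in H^1(\omega)$ have a constant trace $u_j$ on each $\gamma_j$. Truncate $u$ at $\pm\max|u_j|$, extend it by $u_j$ to $\Omega_j$, multiply it by $\phi$, and extend it by zero to $\Omega$. Applying \eqref{poinc} to this function, we find that for real numbers $F_j$ with sum zero
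$$\Big|\sum_jF_ju_j\Big|\le\Big(\frac1\mu\sum_j\frac{F_j^2}{m_j}\Big)^{1/2}\Big(\|\nabla u\|_{L^2(\omega)}+\|\nabla\phi\|\max_j|u_j|\Big),$$
with the convention $0/0=0$. Let
$$\xi_j=\exp\big(2\pi i(m_1+\dots+m_j)/m\big),\qquad\text{so that}\quad\sum_j\frac{|\xi_j-\xi_{j-1}|^2}{m_j}\le\frac{4\pi^2}m .$$
Take for $F_j$ the real part, and then the imaginary part, of $\xi_j-\xi_{j-1}$. The Hahn--Banach theorem gives $V\in L^2(\omega;\mathbb C^2)$ and $g_j\in\mathbb C$ such that, for all $u$ as above,
\begin{equation}\label{flux}
\int_\omega V\cdot\nabla u=\sum_j(\xi_j-\xi_{j-1}-g_j)u_j,\qquad\|V\|^2\le\frac{4\pi^2}{m\mu},\qquad\sum_j|g_j|\le\frac{C\|\nabla\phi\|}{\sqrt\mu}\to0 .
\end{equation}

Extended by zero, $V$ is divergence free in $B$. So it is the rotated gradient of a map $U\in H^1(B;\mathbb C)$, which is constant on each hole and on each gap. Test \eqref{flux} with a smooth function equal to $1$ on $\gamma_j$ and to $0$ on the other arcs. With the appropriate direction of rotation, this gives $U(G_j)-U(G_{j-1})=\xi_j-\xi_{j-1}-g_j$. We add a constant to $U$ and project onto the disc of radius $2$. Then
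\begin{equation}\label{stream}
|U|\le2,\qquad\|\nabla U\|^2\le\frac{4\pi^2}{m\mu},\qquad\max_j|U(G_j)-\xi_j|\to0 .
\end{equation}

\medskip
\textbf{Step 3: values on the unit circle.}
Let $\mathcal A=\{\ell<r<t\}$, and suppose that $\omega_i$ meets $\mathcal A$. The boundary of $\omega_i$, without its attaching crosscut, is a connected subset of $\partial\omega$ not contained in $B(0,\ell)$. It is therefore an arc of the outer boundary of $\omega$. The arcs $\gamma_j$ on it are consecutive, and their masses $m_j$ add up to at most $\eta$. So the points $\xi_j$ of the gaps along this boundary lie on an arc of the unit circle of length at most $2\pi\eta/m$.

Let $\Pi_i$ be the projection onto the closed disc of radius $4\eta$ centred at the midpoint of this arc. By \eqref{stream}, it fixes the values of $U$ on these gaps. Define $U'$ on $\mathcal A$ to be $\Pi_i\circ U$ in $\omega_i$ and $U$ in the gaps. Then
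$$U'\in H^1(\mathcal A),\qquad|\nabla U'|\le|\nabla U|,\qquad\big||U'|-1\big|\le4\eta .$$
On $\partial B$, consider the circle-valued map which equals $\xi_j$ along $G_j$ and turns monotonically from $\xi_{j-1}$ to $\xi_j$ along $\gamma_j$. It has degree one, and the trace of $U'$ is within $8\eta$ of it. By the lifting theorem for $H^1$ maps to the circle \cite{BM}, we get $U'/|U'|=e^{i(\theta+\psi)}$ with a real $\psi\in H^1(\mathcal A)$.

Let $\chi(r)$ be equal to $0$ for $r\le\ell$, to $1$ for $r\ge2\ell$, and affine in between. Define on $B$
$$W=\Pi\Big(\frac{(1-\chi)U+\chi U'}{1-4\eta}\Big).$$
This map is constant on the holes of $\omega$, has modulus one on the gaps, and equals $e^{i(\theta+\psi)}$ for $r\ge2\ell$. Since $U$ and $U'$ are bounded and $\|\nabla\chi\|\le C$, its energy $\mathcal D_0$ satisfies
$$\sqrt{\mathcal D_0}\le(1-4\eta)^{-1}(\|\nabla U\|+C).$$

\medskip
\textbf{Step 4: conclusion.}
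As $\log(t/2\ell)\ge1/\eta$, there is $r_0\in(2\ell,t)$ such that $\psi_0=\psi(r_0,\cdot)$ satisfies
$$\int_0^{2\pi}\psi_0'^{\,2}\le\int_0^{2\pi}(1+\psi_0')^2\le\eta\mathcal D_0 .$$
We may assume that the mean of $\psi_0$ lies in $[-\pi,\pi]$. Keep $W$ in $B(0,r_0)$, and redefine it for $r_0<r<2r_0$ as
$$W=\exp i\big(\theta+(2-r/r_0)\psi_0(\theta)\big).$$
The energy in this annulus is at most $C(1+\eta\mathcal D_0)$, and now $W=e^{i\theta}$ on the circle $r=2r_0$.

Rescale $B(0,2r_0)$ to $\mathbb D$. Proposition \ref{propenergy} applies, with $O$ the image of $\Omega$, with $H_i$ the images of the holes of $\omega$, and with $\Lambda=(4\ell/h)^2$. Since $\eta$ and $\ell$ are fixed and $x/(k+1)\to\infty$, it gives
$$\mathcal D\ge\big(\pi(1-\eta^2)-o(1)\big)\log\frac x{k+1}.$$
On the other hand, by \eqref{stream},
$$\mathcal D\le(1+C\eta)\Big(\frac{2\pi}{\sqrt\mu}+C\Big)^2+C .$$
It follows that $\mu\to0$ and $\limsup\mu\log\frac x{k+1}\le4\pi(1+C\eta)$. We let $\eta\to0$.
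\end{proof}

\subsection{Many holes: the constant $16\pi$}
We now connect several hubs. A \emph{network} is a finite connected simple planar graph, with masses $m_v>0$ at the vertices, an angle $\theta_0>0$, and an angle $\theta_{v,e}>0$ at each end $v$ of each edge $e$. We require that
$$\theta_0+\sum_{e\ni v}\theta_{v,e}<2\pi\qquad\text{for every }v.$$
The edge $e=vv'$ has resistance $R_e=1/\theta_{v,e}+1/\theta_{v',e}$. Let $P$ be the best constant in
\begin{equation}\label{netpoinc}
\min_{a\in\R}\sum_vm_v(u_v-a)^2\le P\sum_{e=vv'}\frac{(u_v-u_{v'})^2}{R_e}.
\end{equation}

\begin{lemma}\label{lemnet}
Under the assumptions of Theorem \ref{thmmain} (ii), every network satisfies
$$\liminf\Phi_k(x)\log\frac x{k+1}\ge\frac{2\sum_vm_v}{\big(\sqrt P+\sqrt{\max_vm_v/\theta_0}\big)^2}.$$
\end{lemma}

\begin{proof}
In this proof, constants may depend on the network. For small constants $c_1,c_2$, put
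$$h=\frac{c_1}{\sqrt x},\qquad\rho=c_2h\sqrt k,\qquad L=\log\frac1\rho=\frac12\log\frac x{k+1}+O(1),\qquad s=\sqrt{\frac{\min(1,kh)}L}.$$
We have $L\to\infty$. We also have $khL\to\infty$: if $k\le x^{3/4}$ this follows from the assumption in (ii), and otherwise $kh\to\infty$. Consequently
\begin{equation}\label{scales}
h\ll\rho\ll\frac1L\ll s\ll1,\qquad\frac sh\ll k .
\end{equation}

\textbf{The domain.}
Draw the graph with straight edges, by F\'ary's theorem, and place a hub at each vertex. At $v$, fix one further direction, different from those of the edges. For a small fixed $\alpha$, consider the disjoint closed arcs of directions of length $2\alpha$ centred at the directions of the edges and at the further one. Choose also disjoint closed arcs of lengths $\theta_{v,e}$ and $\theta_0$, in the same cyclic order. All arcs are parametrized affinely by $\tau\in[0,1]$.

In polar coordinates about $v$, the leaves run radially from $r=\rho$ to $r=s$ through the second family of arcs. Between $r=s$ and $r=2s$, their polar angle is interpolated linearly in $r$, so that they arrive on the first family. We use lifts of the angles which respect the cyclic order, so the leaves stay disjoint. They then continue in one of two ways.
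\begin{itemize}
\item The leaves of an edge $e=vv'$ continue parallel to $e$ and join those coming from $v'$. They form a \emph{band}, which we slit up to the scale $s$.
\item The leaves of the further direction continue radially up to $r=b_v$, where $\alpha b_v^2=\kappa m_v$. They form a \emph{fan}, which we slit up to the scale $b_v/2$. The constant $\kappa>0$ is so small that the fans meet neither one another nor the bands.
\end{itemize}
Let $\Omega$ be the interior of the union of the hubs, the bands and the fans. It is a connected Lipschitz domain of area $\kappa\sum m_v+o(1)$. By \eqref{dir}, $x(\Omega)\ge x$ if $c_1$ is small. Its holes come from the faces of the graph, the slits of the bands and the perforations of the hubs. There are at most $C+Cs/h+Cc_2^2k$ of them. By \eqref{scales}, eventually $\Omega\in\mathcal O_k$ if $c_2$ is small.

\textbf{The Neumann eigenvalue.}
Write the area element as $g\,d\sigma\,d\tau$, where $\sigma$ is the arc length on the leaves. For $\rho<r<s$ we have $g=\theta_{v,e}r$ or $g=\theta_0r$. Elsewhere $g\ge cs$, and $g\le Cs$ throughout the bands. Since $1/s=o(L)$, we have along each leaf
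$$\int\frac{d\sigma}g\le(R_e+o(1))L,\quad\int g\,d\sigma\le Cs\qquad\text{in a band},$$
$$\int\frac{d\sigma}g\le\Big(\frac1{\theta_0}+o(1)\Big)L,\quad\int g\,d\sigma\le\kappa m_v+o(1)\qquad\text{in a fan}.$$
On a connected part of a leaf, the squared oscillation of a function $u$ is at most
$$\int\frac{d\sigma}g\ \int|\nabla u|^2g\,d\sigma .$$

Let $u\in H^1(\Omega)$ with $\|\nabla u\|=1$, and let $u_v$ be the constants of \eqref{hub}. The unbroken leaves of a band correspond to a set of $\tau$ of measure $1-o(1)$. Integrating over them gives
$$|u_v-u_{v'}|\le\sqrt{(R_e+o(1))L}\;\|\nabla u\|_{L^2(\text{band of }e)}+C .$$
By \eqref{netpoinc}, there is a constant $a$ with $\sum m_v(u_v-a)^2\le(P+o(1))L$.

Every point of a fan or of a band is joined to a hub along its leaf. Using \eqref{hub} again, we get
$$\sum_v\int_{\text{fan of }v}(u-u_v)^2\le\Big(\frac{\kappa\max m_v}{\theta_0}+o(1)\Big)L,\qquad\int_{\text{bands and hubs}}(u-a)^2\le CsL=o(L).$$
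Altogether,
$$\|u-a\|\le\sqrt{\kappa L}\,\Big(\sqrt P+\sqrt{\max m_v/\theta_0}+o(1)\Big).$$
This bounds $\mu_1(\Omega)^{-1/2}$, and the lemma follows from the values of $|\Omega|$ and $L$.
\end{proof}

It remains to find good networks. We obtain them by almost filling the sphere with small caps, in the spirit of the assemblages of Hashin and Shtrikman \cite{HS}.

\begin{proof}[Proof of Theorem \ref{thmmain} (ii)]
Let $\eps>0$ be small. By Vitali's theorem, there are finitely many disjoint closed caps of radius at most $\eps$ in the unit sphere $\mathbb S^2$, whose complement has area less than $\eps$. Project onto $\mathbb S^2$ a square grid of mesh $\delta$ drawn on a cube. We take it in general position, with $\delta$ much smaller than the radii of the caps and their mutual distances. The \emph{cells} $K_v$ are the caps, and the components of the grid squares with the caps removed.

Join two cells by an edge $e$ when their common boundary has length $l_e>0$. This graph is planar and connected. With $l_v$ the perimeter of $K_v$, put
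$$m_v=|K_v|,\qquad\theta_0=\eps,\qquad\theta_{v,e}=(2\pi-2\eps)\frac{l_e}{l_v}.$$
Then $\sum m_v=4\pi$ and $\max m_v/\theta_0\le\pi\eps$. By Lemma \ref{lemnet}, it suffices to show that $P\le\frac12+C\sqrt\eps$.

Let $\sum m_vu_v=0$ and $f=\sum u_v\chi_{K_v}$. Solve $-\Delta w=f$ on $\mathbb S^2$ and put $X=-\nabla w$. The first positive eigenvalue of the sphere is $2$, so
$$\|X\|^2\le\tfrac12\|f\|^2,\qquad\|X\|_{L^4}+\|X\|_{H^1}\le C\|f\| .$$
For $e=vv'$, let $I_e$ be the flux of $X$ from $K_v$ to $K_{v'}$. By the divergence theorem,
\begin{equation}\label{dual}
\|f\|^2=\sum_eI_e(u_v-u_{v'})\le\Big(\sum_eR_eI_e^2\Big)^{1/2}\Big(\sum_e\frac{(u_v-u_{v'})^2}{R_e}\Big)^{1/2}.
\end{equation}
The Cauchy--Schwarz inequality on each common boundary gives
$$\sum_eR_eI_e^2=\sum_v\sum_{e\ni v}\frac{I_e^2}{\theta_{v,e}}\le\frac\pi{\pi-\eps}\sum_vq_v^2,\qquad q_v^2:=\frac{l_v}{2\pi}\int_{\partial K_v}(X\cdot\nu)^2,$$
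where $\nu$ is the unit normal.

For a constant field on a flat disc, $q_v^2$ is exactly $\int_{K_v}|X|^2$. On a cap we use normal coordinates, subtract the mean of $X$, and apply the trace and Poincar\'e inequalities. This gives
$$q_v\le\|X\|_{L^2(K_v)}+C\eps\|X\|_{H^1(K_v)}.$$
So the caps contribute at most $(\frac12+C\eps)\|f\|^2$ to $\sum q_v^2$.

The other cells of a given grid square are bounded by its sides and by at most one nearly straight arc, all of length at most $C\delta$. By the trace inequality, they contribute at most $C\int(|X|^2+\delta^2|\nabla X|^2)$, the integral being taken over a cap of radius $C\delta$ around the square. These last caps have bounded overlap. For small $\delta$, their union has area less than $2\eps$. By H\"older's inequality, the total contribution of the cells which are not caps is at most $C(\sqrt\eps+\delta^2)\|f\|^2$.

Hence $\sum R_eI_e^2\le(\frac12+C\sqrt\eps)\|f\|^2$, and \eqref{dual} gives $P\le\frac12+C\sqrt\eps$.
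\end{proof}

\subsection{Some conjectures}
Above the threshold we have not identified the sharp constant. Our results only place the limit points of $\Phi_k(x)\log\frac x{k+1}$ between $16\pi$ and the constant $C$ of Theorem \ref{thmorder}. The networks above imitate the round sphere, which is extremal in Hersch's inequality. This suggests that they cannot be improved.

\begin{conjecture}
If $k=o(x)$ and $k\log x/\sqrt x\to\infty$, then $\Phi_k(x)\log\frac x{k+1}\to16\pi$.
\end{conjecture}

At the threshold itself, the resistance $1/s$ of the straight part of a band is comparable to $L$. The lengths of the edges, and thus the position of the network in the plane, should then matter.

\begin{conjecture}
For $t>0$ and $k\sim t\sqrt x/\log x$, the product $\Phi_k(x)\log\frac x{k+1}$ has a limit, which depends continuously on $t$.
\end{conjecture}

\end{document}
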